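# WHAT NORM REGULARIZATION LEARNS IN RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization bounds for recurrent neural networks based on the matrix 1-norm do not depend on the width, but they can be exponential in the sequence length. For the tanh activation, we determine up to polynomials how small such a bound can be on any given task. Our main theorem states that a sigmoidal network of path norm $P$ is, after clipping and up to error $\delta$, an average of Boolean formulas of size $(2+P/\delta)^C$, where $C$ is an absolute constant. There is no dependence on the width, the sequence length or the input dimension, and no stability is assumed. Conversely, every formula is computed at polynomial cost by an RNN whose recurrent matrix has norm at most one. It follows that, on every data distribution, norm-regularized training with polynomially many samples attains the risk of polynomial-size formulas and cannot do better. We also obtain a Maurey–Barron approximation theorem at arbitrary depth, and we show that spectral-norm bounds certify strictly more tasks than 1-norm bounds unless logarithmic space has polynomial-size formulas.

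## 1 INTRODUCTION

A recurrent neural network (RNN) applies one nonlinear update many times, which lets it carry out long sequential computations. Nonlinear RNNs can solve problems that are complete for logarithmic space and even for polynomial time (Merrill et al., 2026). A theory of generalization should say which of these computations an overparametrized RNN learns from a moderate number of examples.

The standard approach controls a norm of the weights in place of their number (Bartlett, 1998; Bartlett & Mendelson, 2002; Neyshabur et al., 2015; Golowich et al., 2018). For RNNs, Zhang et al. (2018) and Chen et al. (2019) gave spectral-norm bounds that grow with the width. Tu et al. (2020) removed the explicit width from the bound for ReLU RNNs by using the matrix 1-norm and the Fisher–Rao norm, and argued that shrinking the weights improves generalization. They closed by asking whether the exponential dependence on the length can be avoided, and what holds for tanh and sigmoid activations.

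Such a bound is useful only if some network of small norm fits the data. To know whether the exponential is needed, we must therefore know which functions have small norm. For one hidden layer, sampling reduces a network of small norm to a few neurons (Barron, 1993). For deep networks there are bounds on the statistical complexity of the norm ball (Barron & Klusowski, 2019; Nakhleh & Nowak, 2026), but these do not identify its members. RNNs are a difficult case. When the recurrent norm is one, the network can pass through arbitrarily many full-rank nonlinear layers with no uniform contraction.

Our contributions are as follows.

- We prove that a sigmoidal network of path norm $P$, of any width and depth, is approximated by a random formula of depth $O(\log(2+P/\delta))$. Hence the least 1-norm complexity of a task, its least path norm and its formula size are polynomially related.
- We characterize the risk of norm-regularized tanh RNNs on each distribution, from above and from below.
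- We show that every task with a polynomial 1-norm bound also has a polynomial spectral-norm bound, and that the converse fails under a standard complexity assumption.
- We show that every sigmoidal network can be compressed to a number of weights polynomial in its path norm and the inverse accuracy.

Section 2 fixes the notation. Section 3.1 introduces a norm that measures formula depth, and Section 3.2 proves the main theorem with it. Section 3.3 treats regularized training, and Section 3.4 draws consequences. Proofs are in the appendices.

## 2 PRELIMINARIES

An input $x=(x_1,\dots,x_L)$ consists of $L$ tokens in $\{\pm1\}^d$, and we put $N=Ld$. The network may run for $T\ge L$ steps, with $x_t=0$ for $t>L$. Writing $\bar x_t=(x_t,1)$, an RNN with parameters $\theta=(U,W,V,T)$ computes

$$g_t=U\bar x_t+Wh_{t-1},\qquad h_t=\rho(g_t),\qquad f_\theta(x)=Vh_T, \tag{1}$$

where $h_0=0$, $U\in\mathbb R^{m\times(d+1)}$, $W\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{1\times m}$. Let $\beta_W=\|W^\top\|_1$ be the largest absolute row sum of $W$, and define $\beta_U,\beta_V$ likewise. The *1-norm complexity* is

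$$K(\theta)=\beta_V\beta_U\sum_{t=0}^{T-1}\beta_W^t .$$

Up to a factor of at most $T$, this is the quantity $\beta_V\beta_U\Lambda$ in the bound of Tu et al. (2020).

**Definition 1.** *An activation $\rho$ is sigmoidal if it is odd and $\rho'=e^{-q}$, where $q$ is continuous, $q(0)=0$, and on $(0,\infty)$ the function $q$ is positive and continuously differentiable with*
$$0\le zq'(z)\le 2q(z).$$

For tanh we have $q=2\ln\cosh$, and the inequality holds because $q'$ is concave on $[0,\infty)$ and vanishes at $0$. The arctangent, the softsign and $\int_0^ze^{-u^2}du$ are also sigmoidal. If $\rho$ is sigmoidal, so is $\rho(az)/a$ for $a>0$. The logistic function is an affine image of $2\tanh(z/2)$.

More generally, a *network* is a finite directed acyclic graph whose sources hold the $N$ input coordinates and the constant $1$. Every other node $v$ computes $g_v=\sum_uw_{vu}h_u$ and $h_v=\rho_v(g_v)$, where each $\rho_v$ is sigmoidal. The output is $f=g_o$ for a designated node $o$. Put $P_u=1$ at sources and $P_v=\sum_u|w_{vu}|P_u$ elsewhere. The *path norm* is $P_o$. Unrolling (1) gives a network of path norm at most $K(\theta)$.

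A *formula* is a binary tree of AND and OR gates with literals or constants at its leaves, and it takes values in $\{\pm1\}$. Its size is its number of leaves. The *depth* of a Boolean function is the least depth of a formula computing it. We use two classical facts (see Wegener, 1987).

- A function with a formula of size $s$ has depth $O(\log s)$ (Spira's theorem).
- Each bit of the sum of $k$ integers of at most $k$ bits has depth $O(\log k)$.

A *task* is a function $G:\mathcal X\to\{\pm1\}$ with $\mathcal X\subseteq\{\pm1\}^N$. A network $f$ *solves* it if $Gf\ge1$ on $\mathcal X$. We write $\operatorname{size}(G)$ for the least size of a formula agreeing with $G$. Families of tasks of polynomial size form nonuniform $\mathsf{NC}^1$.

Let $\operatorname{clip}(z)=\max(-1,\min(1,z))$. For a distribution $\mathcal D$ on $\{\pm1\}^N\times\{\pm1\}$, the risk is the ramp loss

$$R(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\tfrac12\big(1-y\operatorname{clip}f(x)\big).$$

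Its empirical version on $n$ i.i.d. examples is $\hat R(f)$. For a formula, $R$ is the classification error. We let $\operatorname{opt}(s)$ be the least risk of a formula of size at most $s$. The symbols $C,C_1,C_2,C_3\ge1$ denote absolute constants.

## 3 MAIN RESULT

### 3.1 A FORMULA NORM

We first turn formula depth into a norm on real functions on the cube. Let $\mathcal C_D$ be the convex hull of the $\pm1$-valued functions of depth at most $D$. Let $A$ be the absolute integer constant fixed in Appendix A.1.

**Definition 2.** *The formula norm $\|\cdot\|_{\rm fm}$ is the norm with unit ball*
$$\mathcal B=\Big\{\sum_{j\ge0}2^{-j}f_j:\ f_j\in\mathcal C_{Aj}\Big\}.$$

The set $\mathcal B$ is compact, convex and symmetric, and has nonempty interior, so this is a norm. A function of small norm has shallow random formulas.

**Lemma 1.** *If $\|f\|_{\rm fm}\le M$ and $\delta>0$, there is a random formula $F$ of depth at most $A\lceil\log_2(1+3M/\delta)\rceil$ such that $|\mathbb EF(x)-\operatorname{clip}f(x)|\le\delta$ for all $x$.*

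Two nonlinear operations cost only a constant factor in this norm.

**Lemma 2.** *Let $\Gamma:\mathbb R^2\to\mathbb R$ be 1-Lipschitz in each argument. If $\|f\|_{\rm fm}$, $\|f'\|_{\rm fm}$ and $|\Gamma(0,0)|$ are at most $M$, then $\|\Gamma(f,f')\|_{\rm fm}\le2^6M$.*

**Lemma 3.** *Let $M\ge1$, let $\xi_1,\dots,\xi_k$ satisfy $\|\xi_l\|_{\rm fm}\le M$, and let $\pi_l\ge0$ with $\sum_l\pi_l\le1$. Then*
$$\Big\|\min\Big(1,\sum_l\pi_l\xi_l^2\Big)\Big\|_{\rm fm}\le2^{13}M .$$

**Remark 1.** It is essential that the bound in Lemma 3 is linear in $M$ and independent of $k$. The proofs use multilevel Monte Carlo (Giles, 2008). The idea of using that method to make a computational cost convex is due to Jacot (2025), who applied it to circuit size. For depth, we must also perform arithmetic at every precision with only a constant additive overhead.

### 3.2 FROM RNNS TO FORMULAS

Applying Lemma 2 at each time step would give a factor $2^{6T}$. Tu et al. (2020) compared an RNN with a linear network. We connect the two by a continuous path that changes all neurons at once, and bound the formula norm along that path.

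Delete the nodes with $P_v=0$, which output zero, and divide $g_v$ and $h_v$ by $P_v$. The result is a *normalized* network, meaning that $\sum_u|w_{vu}|=1$ at every neuron. Its activations are still sigmoidal, and we write $\rho_v'=e^{-q_v}$. For $0<\varepsilon\le1$, replace $\rho_v$ by

$$\rho_{v,\varepsilon}(z)=\int_0^z e^{-q_v(\max(|u|,\varepsilon))}\,du ,$$

which is linear on $[-\varepsilon,\varepsilon]$. Let $g_v^\varepsilon$ be the resulting pre-activations. For each neuron $u$, put

$$a_u=q_u(\varepsilon),\qquad b_u=\varepsilon q_u'(\varepsilon)\in[0,2a_u],\qquad \xi_u=\sqrt{q_u(\max(|g_u^\varepsilon|,\varepsilon))/a_u}\ \ge1 .$$

Following Barron & Klusowski (2019), we read the weights as a Markov chain. From $v$, move to $u$ with probability $|w_{vu}|$, and continue until a source is reached. Let $v_1,\dots,v_\ell$ be the neurons visited after $v$, and let $\sigma_k$ be the product of the signs of the first $k$ edges. The law of this walk does not depend on $x$.

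**Lemma 4.** *For every neuron $v$ of a normalized network,*
$$\partial_\varepsilon g_v^\varepsilon=-\,\mathbb E\sum_{k=1}^{\ell}\sigma_k\,b_{v_k}e^{-a_{v_k}}\operatorname{clip}\!\big(g^\varepsilon_{v_k}/\varepsilon\big)\exp\Big(-\sum_{1\le l<k}a_{v_l}\xi_{v_l}^2\Big). \tag{2}$$

A neuron contributes at most $2a_u$ to (2), and it damps every gradient passing through it by a factor of at most $e^{-a_u}$. The two effects balance, however long the walk is. Lemma 3 shows that they also balance in the formula norm.

**Lemma 5.** *For every neuron $v$ of a normalized network and $0<\varepsilon\le1$,*
$$\max_x|g_v^\varepsilon(x)-g_v(x)|\le2\varepsilon\qquad\text{and}\qquad\|g_v^\varepsilon\|_{\rm fm}\le\varepsilon^{-2^{27}} .$$

Lemmas 1 and 5 give the main theorem.

**Theorem 1.** *Let $f$ be computed by a network with sigmoidal activations and path norm at most $P$, and let $0<\delta\le1$. There is a random formula $F$ of depth at most $C_1\log_2(2+P/\delta)$, and hence of size at most $(2+P/\delta)^{C_1}$, such that*
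$$|\mathbb EF(x)-\operatorname{clip}f(x)|\le\delta\qquad\text{for all }x\in\{\pm1\}^N .$$
*In particular, this holds for every sigmoidal RNN with $P=K(\theta)$.*

The converse does not need an expanding recurrence.

**Theorem 2.** *Every task $G$ with $\operatorname{size}(G)\le s$ is solved by a tanh RNN with $\beta_U\le1$, $\beta_W\le1$ and $\|W\|_2\le1$, for which $m$, $T$, $\beta_V$ and $K(\theta)$ are all at most $(2Ls)^{C_2}$.*

Let $K^*(G)$ be the infimum of $K(\theta)$ over tanh RNNs that solve $G$. Let $P^*(G)$ be the infimum of the path norm over all sigmoidal networks that solve $G$.

**Corollary 1.** *For every task $G$,*
$$P^*(G)\le K^*(G)\le\big(2L\operatorname{size}(G)\big)^{C_2},\qquad \operatorname{size}(G)\le\big(N(2+P^*(G))\big)^{C}.$$
*Thus a family of tasks has polynomial 1-norm complexity, or equivalently polynomial path norm, if and only if it lies in nonuniform $\mathsf{NC}^1$.*

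**Comparison with existing results.** Neyshabur et al. (2015) observed that path regularization gives no incentive to share neurons, so a network may be unfolded into a tree. That tree can be exponentially large. Sampling it layer by layer, as in Bartlett (1998), leaves an exponent that grows with the depth.

Golowich et al. (2018) remove the depth under a bound on the product of Frobenius norms, which forces some layers to be nearly of rank one. For an RNN that product is exponential already when $W$ is the $2\times2$ identity. The path norm places no restriction on rank. For layered networks with biases only at the input, it is at most $\sqrt{N+1}$ times the Frobenius product, so Theorem 1 covers that measure as well.

The comparisons of sigmoid and threshold circuits by Maass et al. (1991) and Li et al. (2026) concern networks of bounded size and depth. Jacot (2025) relates circuit size to a different ResNet complexity, which involves the Lipschitz constants of subnetworks. Musat (2026) relates weight norms at fixed precision to Kolmogorov complexity. Gonzalez et al. (2025) evaluate recurrences in polylogarithmic parallel time under a negative Lyapunov exponent. Theorem 1 assumes nothing about size, precision or contraction, and it gives logarithmic Boolean depth.

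**Remark 2.** ReLU is not sigmoidal. For any 1-Lipschitz activation vanishing at zero, Lemmas 1 and 2 still give depth $O(T+\log(2+P/\delta))$. If $\beta_W<1$, resetting the state $k$ steps before the end changes the output by at most $K(\theta)\beta_W^k$. So for contractive ReLU RNNs, Theorem 1 holds with $P=K(\theta)$ and with $C/(1-\beta_W)$ in place of $C_1$.

### 3.3 GENERALIZATION FOR TRAINING WITH NORM REGULARIZATION

Corollary 1 describes when a bound is small. We now show that the same quantity governs the learner. For $\lambda>0$, let $\hat f=f_{\hat\theta}$, where $\hat\theta$ comes within $\lambda$ of the infimum of

$$\hat R(f_\theta)+\lambda K(\theta) \tag{3}$$

over tanh RNNs of all widths and all horizons $T\ge L$.

**Theorem 3.** *Let $\mathcal D$ be any distribution, let $s\ge1$, and let $\delta,\gamma\in(0,1)$.*

*(a) If $\lambda\le\delta(2Ls)^{-C_2}$ and $n\ge(2/\lambda)^{C_3}\ln(2N/\gamma)$, then with probability at least $1-\gamma$,*
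$$R(\hat f)\le\operatorname{opt}(s)+5\delta .$$

*(b) For every $\lambda>0$, every $n$ and every sample,*
$$R(\hat f)\ge\operatorname{opt}\big((2nN/\delta)^{C_3}\big)-\delta .$$

**Remark 3.** Part (b) bounds the actual risk on each individual distribution, and no tuning of $\lambda$ avoids it. The reason is that memorizing the sample has polynomial cost, so the regularizer never pays more than that. Both parts hold, with the same proof, if $K$ is replaced in (3) by the path norm.

Say that (3) *learns* a family of tasks $G_N$ if there are a polynomial $n(N)$ and values $\lambda(N)$ such that, for every input distribution on the domain of $G_N$ labeled by $G_N$, we have $R(\hat f)\le1/5$ with probability at least $1/2$.

**Corollary 2.** *Rule (3) learns a family of tasks if and only if the family lies in nonuniform $\mathsf{NC}^1$.*

### 3.4 ANALYSIS OF THE CHARACTERIZATION

#### 3.4.1 Generalization and the Exponential Term

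On a task in $\mathsf{NC}^1$, such as any regular language, the factor $\beta_W^T$ can be removed by a better choice of network. On every other task, all solving networks have superpolynomial path norm. No refinement of the bound that still dominates a fixed power of the path norm can then be polynomial.

Every polynomial-size circuit is computed by a tanh RNN of polynomial size, by unrolling the gates of Appendix D.2. Such targets are learnable from polynomially many samples by counting circuits. By Corollary 2, norm regularization learns all of them if and only if $\mathsf{P/poly}$ equals nonuniform $\mathsf{NC}^1$.

#### 3.4.2 Generalization and the Spectral Norm

The 1-norm was introduced to avoid the width in spectral bounds. Up to polynomials, the bound of Zhang et al. (2018) is governed by

$$K_2(\theta)=mT\,\|V\|_2\|U\|_2\max(1,\|W\|_2)^T .$$

Once each bound is optimized over networks, the one that contains the width certifies at least as many tasks.

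**Theorem 4.** *Every family of tasks with polynomial $P^*$ is solved by tanh RNNs with polynomial $K_2$. There is an explicit family that is solved by tanh RNNs with $T=L$ and polynomial $K_2$, but whose $P^*$ is not polynomially bounded unless every language in logarithmic space has polynomial-size formulas.*

#### 3.4.3 Generalization and Network Size

With one hidden layer, $O(P^2/\delta^2)$ neurons approximate a network of norm $P$ to error $\delta$ in $L^2$ (Barron, 1993). Theorem 1 extends this, with a larger exponent, to every depth. Here the inputs may be real.

**Corollary 3.** *Let $f$ be a sigmoidal network of path norm at most $P$, let $\nu$ be a probability measure on $[-1,1]^N$, and let $0<\delta\le P$. Then $f$ is within $\delta$ in $L^2(\nu)$ of a tanh network with at most $(2P/\delta)^C$ edges and depth at most $C\log_2(2P/\delta)$.*

The set of formulas in Theorem 1 does not depend on the data, so independence of the examples is not needed for learning. Run exponential weights (Cesa-Bianchi & Lugosi, 2006) over all formulas of size at most $s=(2+P/\delta)^{C_1}$. On any sequence of $n$ Boolean examples, its average ramp loss exceeds that of the best network of path norm $P$ by at most $\delta/2+\sqrt{s\ln(64N)/(2n)}$.

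## 4 CONCLUSION

We have shown that, for tanh RNNs, the matrix 1-norm complexity of a task is polynomially equivalent to its formula size. This identifies the tasks on which the exponential term can be avoided and the distributions on which norm regularization succeeds.

The results have limits. The exponent $C_1$ is very large and we have not optimized it. Theorem 2 uses idle steps after the input, although Theorem 1 holds with or without them. Theorem 3 concerns global minimizers and gives no efficient algorithm. Finally, the proof relies on smooth saturation, so it does not cover gated cells or ReLU networks with $\beta_W$ close to one.

## A PROOFS IN SECTION 3.1

For random functions, every statement about depth holds for each realization, and every statement about probabilities or moments holds for each fixed $x$. The variable $\vartheta$ is uniform on $[-1,1]$ and independent of everything else, so that $\mathbb E_\vartheta\operatorname{sign}(z-\vartheta)=\operatorname{clip}z$.

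### A.1 Auxiliary Lemmas

For $D\ge0$, call a function on the cube *$D$-readable* if its value is determined by a list of Boolean functions $B_1,\dots,B_k$, possibly empty, in which $B_i$ has depth at most $D-8i$.

**Lemma 6.** *Every Boolean function of at most four $D$-readable functions has depth at most $D$.*

*Proof.* Merge the lists in order of index. The entry in position $p$ had index at least $p/4$, so its depth is at most $D-2p$. Expand the given function successively on these entries, using $(B\wedge H_+)\vee(\neg B\wedge H_-)$. Negation preserves depth, and each copy of entry $p$ lies at distance $2p$ from the root. After the last entry only constants remain, at the same distance as that entry. □

A *term of level $i\ge1$*, relative to $D$, is a function with values in $2^{-13i}\mathbb Z\cap[-2^{13i},2^{13i}]$ such that every Boolean function of it has depth at most $D-Ai$.

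**Lemma 7.** *There is an absolute integer $A$ such that every finite sum containing at most $2^{13i}$ terms of each level $i$ is $D$-readable.*

*Proof.* For $k\ge0$, group the terms with $2^k\le i<2^{k+1}$, and put $b=26\cdot2^k$. The group has at most $2^b$ terms. After multiplication by $2^b$, each is an integer of absolute value at most $2^{2b}$. Their sum is therefore determined by the $4b$ bits of its residue modulo $2^{4b}$.

The bits of each term have depth at most $D-A2^k$. By the addition fact in Section 2, the bits of the sum have depth at most $D-A2^k+c_0b$ for an absolute integer $c_0$. List these bits for the nonempty groups in order of $k$. Those of group $k$ receive indices at most $8b$. It suffices that $A2^k\ge c_0b+64b$, so we take $A=26(c_0+64)$. □

Let $f=\sum_j2^{-j}f_j$ with $f_j\in\mathcal C_{Aj}$, and write $f_{<J}=\sum_{j<J}2^{-j}f_j$. For $j<J$, let $\bar F_j$ be the average of $2^{12(J-j)}$ random formulas of depth at most $Aj$ and mean $f_j$, all drawn independently. Define

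$$\hat f_J=\sum_{j<J}2^{-j}\bar F_j .$$

This estimator uses only $f_0,\dots,f_{J-1}$, and $\hat f_0=0$.

**Lemma 8.** *The function $\hat f_J$ is $AJ$-readable, and at every $x$,*
$$\|\hat f_J-f_{<J}\|_{L^4}\le2^{-J}/8,\qquad\|\hat f_J-f\|_{L^4}\le3\cdot2^{-J}.$$

*Proof.* With $i=J-j$, the sum $2^J\hat f_J$ has $2^{12i}$ summands with values $\pm2^{-11i}$ and depth at most $AJ-Ai$. So Lemma 7 applies. The squares of the coefficients sum to at most $\sum_{i\ge1}2^{-10i}=1/1023$. Each centered summand is bounded by twice its coefficient, so the centered fourth moment is at most $3(4/1023)^2\le8^{-4}$. Finally, $|f-f_{<J}|\le2\cdot2^{-J}$. □

The next lemma recovers an expansion from estimators. It produces one digit at a time from a residual, as in on-line arithmetic (Trivedi & Ercegovac, 1977).

**Lemma 9.** *Let $|\psi|\le1$ and let $r\ge0$ be an integer. Suppose that for every $J\ge0$ there is a random function $\tilde\psi_J$, determined by at most three $A(J+r)$-readable functions, such that*
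$$\Pr\big(|\tilde\psi_J-\psi|>2^{-J}/8\big)\le1/8 .$$
*Then $\|\psi\|_{\rm fm}\le2^r$.*

*Proof.* Put $u=2^{-r}\psi$ and $u_j=0$ for $j<r$. We construct $u_j\in\mathcal C_{Aj}$ so that $|u-u_{<j}|\le2^{-j}$ for all $j\ge r$. This holds at $j=r$.

Suppose that it holds at $j=J+r$. Let $\hat u_j$ be the estimator built from $u_0,\dots,u_{j-1}$, and put
$$z=2^j(u-u_{<j})\in[-1,1],\qquad Z=2^j\big(2^{-r}\tilde\psi_J-\hat u_j\big).$$
By Lemmas 6 and 8, $\operatorname{sign}(Z-\vartheta)$ has depth at most $Aj$. Hence $u_j:=\mathbb E\operatorname{clip}Z$ belongs to $\mathcal C_{Aj}$.

We have $|\operatorname{clip}Z-z|\le\min(2,|Z-z|)$ and
$$Z-z=2^J(\tilde\psi_J-\psi)-2^j(\hat u_j-u_{<j}).$$
Splitting on the event in the hypothesis gives
$$|u_j-z|\le2\cdot\tfrac18+\tfrac18+\tfrac18=\tfrac12 .$$
Thus $|u-u_{<j+1}|=2^{-j}|z-u_j|\le2^{-j-1}$. In the limit, $u\in\mathcal B$. □

### A.2 Proof of Lemma 1

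We may assume $M>0$. Put $u=f/M\in\mathcal B$, $J=\lceil\log_2(1+3M/\delta)\rceil$ and $F=\operatorname{sign}(M\hat u_J-\vartheta)$. By Lemmas 6 and 8, $F$ has depth at most $AJ$, and
$$|\mathbb EF-\operatorname{clip}f|\le M\,\mathbb E|\hat u_J-u|\le3M2^{-J}\le\delta .\qquad\square$$

### A.3 Proof of Lemma 2

Replacing $\Gamma$ by $\Gamma(M\cdot,M\cdot)/M$, we may assume $M=1$. Then $|f|,|f'|\le2$, so $\psi=\Gamma(f,f')/8$ satisfies $|\psi|\le1$. Put $\tilde\psi_J=\Gamma(\hat f_{J+3},\hat f'_{J+3})/8$.

By Lemma 8 and Markov's inequality, each argument is within $3\cdot2^{-J-3}$ of its target except with probability $8^{-4}$. When both are, $|\tilde\psi_J-\psi|\le2^{-J}/8$. Lemma 9 with $r=3$ gives $\|\psi\|_{\rm fm}\le8$. □

### A.4 Proof of Lemma 3

Adding a zero function, we may assume $\sum_l\pi_l=1$. Choose an integer $r\ge0$ with $M\le2^r\le2M$. Put $\mu=\sum_l\pi_l\xi_l^2$ and $\psi=\min(1,\mu)$. Fix $J\ge0$, and set $I=J+r+11$ and $\eta=2^{-J-11}$.

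Let $\hat\xi_{l,j}$ be $2^r$ times the estimator of index $j$ for $2^{-r}\xi_l\in\mathcal B$. It is $Aj$-readable, it vanishes for $j=0$, and
$$\|\hat\xi_{l,j}-\xi_l\|_{L^4}\le3\eta2^{I-j}.$$

*A multilevel estimate of $\mu$.* For $1\le i\le I$, put $j=I+1-i$, draw $l\sim\pi$, and let
$$\Delta_i=\hat\xi_{l,j}^2-\hat\xi_{l,j-1}^2 .$$
Given $l$, the variable $E=|\hat\xi_{l,j}-\xi_l|+|\hat\xi_{l,j-1}-\xi_l|$ has $L^4$ norm at most $5\eta2^i$. Since $|\Delta_i|\le E(2|\xi_l|+E)$,

$$\mathbb E\Delta_i^2\le8\mu(5\eta2^i)^2+2(5\eta2^i)^4\le200\,\eta^2\,16^i(\mu+1). \tag{4}$$

Take $2^{12i}$ copies of $\Delta_i$, independent within and across levels. Round each to the nearest multiple of $\eta2^{-i}$, average the copies at each level, and let $X$ be the sum of these averages.

Before rounding, the mean telescopes to $\mathbb E\hat\xi_{l,I}^2$, which is within $6\eta\sqrt\mu+9\eta^2$ of $\mu$. By (4), the variance is at most
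$$200\eta^2(\mu+1)\sum_{i\ge1}2^{-8i}\le\eta^2(\mu+1).$$
Rounding changes the sum by at most $\eta/2$. Hence $\mathbb E|X-\mu|\le9\eta\sqrt{\mu+1}$.

Let $\tau=2^{-J}/8=256\eta$. If $|\min(1,X)-\psi|>\tau$, then
$$|X-\mu|>\tau+(\mu-1)_+\ge\tau\max(1,\mu)\ge\tau\sqrt{(\mu+1)/2}.$$
Markov's inequality gives

$$\Pr\big(|\min(1,X)-\psi|>\tau\big)\le9\sqrt2/256\le1/16. \tag{5}$$

*Limiting the range.* Say that a copy of $\Delta_i$ overflows if its absolute value exceeds $\eta2^{15i}$. Let $Y$ be the number of overflows, and let $X'$ be $X$ with the overflowing copies replaced by zero. Define $\tilde\psi_J=1$ if $Y>0$, and $\tilde\psi_J=\min(1,X')$ otherwise.

If $\mu\ge1$, an overflow gives the exact answer. If $\mu<1$, then by (4),
$$\Pr(Y>0)\le\sum_{i\ge1}2^{12i}\cdot400\cdot16^i\cdot2^{-30i}\le1/16 .$$
Together with (5), this shows that $\Pr(|\tilde\psi_J-\psi|>\tau)\le1/8$ in both cases.

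*Depth.* A copy of $\Delta_i$ contributes to $X'/\eta$ a multiple of $2^{-13i}$ of absolute value at most $2^{3i}$, and it contributes $0$ or $1$ to $Y$. Each contribution is determined by two $Aj$-readable functions, and $Aj=A(I+1)-Ai$. By Lemma 6, these are terms of level $i$ relative to $A(I+1)$. By Lemma 7, $X'$ and $Y$ are $A(J+r+12)$-readable. Lemma 9 now gives $\|\psi\|_{\rm fm}\le2^{r+12}\le2^{13}M$. □

## B PROOFS IN SECTION 3.2

### B.1 Proof of Lemma 4

Treating $|z|\le\varepsilon$ and $|z|>\varepsilon$ separately, we find
$$\partial_z\rho_{u,\varepsilon}(z)=e^{-q_u(\max(|z|,\varepsilon))},\qquad\partial_\varepsilon\rho_{u,\varepsilon}(z)=-b_ue^{-a_u}\operatorname{clip}(z/\varepsilon).$$
Both are continuous in $(z,\varepsilon)$ for $\varepsilon>0$. Sources do not depend on $\varepsilon$, so the chain rule gives
$$\partial_\varepsilon g_v^\varepsilon=\sum_{\text{neurons }u}w_{vu}\Big(-b_ue^{-a_u}\operatorname{clip}(g_u^\varepsilon/\varepsilon)+e^{-a_u\xi_u^2}\,\partial_\varepsilon g_u^\varepsilon\Big).$$
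Iterating this identity through the finite acyclic graph yields (2). □

### B.2 Proof of Lemma 5

Fix a realization of the walk, and put
$$S_k=\sum_{1\le l<k}a_{v_l},\qquad Q_k=\sum_{1\le l<k}a_{v_l}\xi_{v_l}^2\ \ge S_k .$$
Here $S_k$ is a number and $Q_k$ is a function of $x$.

*Uniform error.* The sum in (2) has absolute value at most
$$2\sum_k(S_{k+1}-S_k)e^{-S_{k+1}}\le2\int_0^\infty e^{-S}dS=2 .$$
Also $|\rho_{u,\varepsilon}-\rho_u|\le\varepsilon$, so $g_v^\varepsilon\to g_v$ as $\varepsilon\to0$. Integrating in $\varepsilon$ proves the first claim.

*The linear network.* By induction, $|g_v^\varepsilon|\le1$. On $[-1,1]$ we have $\rho_{v,1}(z)=e^{-q_v(1)}z$. So every $g_v^1$ is a convex combination of literals and the constants $\pm1$, and it lies in $\mathcal C_0\subseteq\mathcal B$. Define
$$M(\varepsilon)=\max\big(1,\max_v\|g_v^\varepsilon\|_{\rm fm}\big).$$
This function is continuous on $(0,1]$, and $M(1)=1$.

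*The norm of the derivative.* Fix $\varepsilon$ and put $M'=M(\varepsilon)/\varepsilon\ge1$. We have $\xi_u=\omega(g_u^\varepsilon/\varepsilon)$, where
$$\omega(\zeta)=\sqrt{q_u(\varepsilon\max(|\zeta|,1))/q_u(\varepsilon)}$$
is even and equals $1$ on $[-1,1]$. For $\zeta>1$, Definition 1 gives $0\le\zeta\omega'(\zeta)\le\omega(\zeta)$. Thus $\omega(\zeta)\le\zeta$, and then $\omega'(\zeta)\le1$. So $\omega$ is 1-Lipschitz, and Lemma 2 gives $\|\xi_u\|_{\rm fm}\le2^6M'$.

For $\kappa>S_k$, the weights $a_{v_l}/\kappa$ with $l<k$ sum to at most one. By Lemma 3,
$$\|\min(1,Q_k/\kappa)\|_{\rm fm}\le2^{19}M' .$$
Applying Lemma 2 with $\Gamma(z,z')=\operatorname{clip}(z)\operatorname{clip}(1-z')$, we obtain
$$\big\|\operatorname{clip}(g_{v_k}^\varepsilon/\varepsilon)\,(1-Q_k/\kappa)_+\big\|_{\rm fm}\le2^{25}M' .$$
Since $Q_k\ge S_k$, we can write
$$e^{-Q_k}=\int_{S_k}^\infty(1-Q_k/\kappa)_+\,\kappa e^{-\kappa}\,d\kappa .$$
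The triangle inequality then gives
$$\big\|\operatorname{clip}(g_{v_k}^\varepsilon/\varepsilon)\,e^{-Q_k}\big\|_{\rm fm}\le2^{25}M'(1+S_k)e^{-S_k}.$$
The function $(1+S)e^{-S}$ is decreasing on $[0,\infty)$ and has integral $2$. Therefore
$$\sum_kb_{v_k}e^{-a_{v_k}}(1+S_k)e^{-S_k}\le2\sum_k(S_{k+1}-S_k)(1+S_{k+1})e^{-S_{k+1}}\le4 .$$
Averaging over the walk in (2) yields $\|\partial_\varepsilon g_v^\varepsilon\|_{\rm fm}\le2^{27}M(\varepsilon)/\varepsilon$ for every $v$.

*Integration.* It follows that
$$M(\varepsilon)\le1+2^{27}\int_\varepsilon^1M(t)\,\frac{dt}t .$$
Grönwall's inequality gives $M(\varepsilon)\le\varepsilon^{-2^{27}}$. □

### B.3 Proof of Theorem 1

If the path norm is zero, then $f=0$ and a random constant suffices. Otherwise $f=P_og_o$, where $g_o$ is the output of the normalized network and $P_o\le P$. Take $\varepsilon=\min(1,\delta/(4P))$. By Lemma 5, the function $P_og_o^\varepsilon$ is uniformly within $\delta/2$ of $f$, and its formula norm is at most $P\varepsilon^{-2^{27}}$. Apply Lemma 1 to it with accuracy $\delta/2$. The resulting depth is $O(\log(2+P/\delta))$. □

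### B.4 Proof of Theorem 2

For $z\ne0$ we have $z^{-2}-\frac13\le\sinh^{-2}z\le z^{-2}$. The lower bound follows by differentiating $\coth z=z^{-1}+\sum_{k\ge1}2z/(z^2+\pi^2k^2)$. Since $\coth^2=1+\sinh^{-2}$, the result $h$ of applying tanh $k$ times to $z$ has the sign of $z$ and satisfies

$$z^{-2}+2k/3\le h^{-2}\le z^{-2}+k. \tag{6}$$

A chain of $k$ neurons joined by unit recurrent weights performs these applications in $k$ time steps.

By Spira's theorem, $G$ has a formula of depth $D=O(\log s)$. Write AND and OR as majorities of three with one constant input, and pad to a complete ternary majority tree of height $D$. Put
$$k_j=108^j(2L+2),\qquad T_j=L+k_0+\dots+k_j .$$
We give each node of height $j$ its own chain. At time $T_j$, the last neuron of this chain will have the sign of the node and will satisfy

$$2k_j/3\le h^{-2}\le3k_j/2. \tag{7}$$

For a leaf that reads token $t$, use a chain of length $T_0-t+1$ whose first neuron reads the required coordinate with weight $\pm1$. A constant leaf reads the constant coordinate, with $t=1$. The length lies between $k_0$ and $k_0+L$, and $1+L=k_0/2$. So (6) gives (7).

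For a node of height $j\ge1$, use a chain of length $k_j$ whose first neuron receives the average of the three children. By (7), their magnitudes at time $T_{j-1}$ lie in $[a,3a/2]$, where $a^{-2}=3k_{j-1}/2$. Their average $z$ therefore has the majority sign, and $|z|\ge a/6$. Hence $z^{-2}\le54k_{j-1}=k_j/2$, and (6) again gives (7).

Set $T=T_D\le2k_D$, and read the root with weight $\sqrt{3k_D/2}$. This solves $G$. All absolute row sums of $U$ and $W$, and all absolute column sums of $W$, are at most one. In particular $\|W\|_2\le1$. The width is at most $2\cdot3^DT$, and $K(\theta)\le T\sqrt{3k_D/2}$. □

### B.5 Proof of Corollary 1

The first chain of inequalities follows from Section 2 and Theorem 2. If $f$ solves $G$, then $\operatorname{clip}f=G$ on $\mathcal X$. Theorem 1 with $\delta=1/2$ gives a random formula that is correct with probability at least $3/4$ at each $x\in\mathcal X$.

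By Hoeffding's inequality, the majority of $8N+1$ independent copies errs at a given $x$ with probability less than $2^{-N}$. So some realization is correct on all of $\mathcal X$. The majority adds depth $O(\log 2N)$. □

## C PROOFS IN SECTION 3.3

### C.1 Proof of Theorem 3

If $F$ is the random formula that Theorem 1 associates with $f$, then

$$|R(f)-\mathbb ER(F)|\le\delta/2,\qquad|\hat R(f)-\mathbb E\hat R(F)|\le\delta/2. \tag{8}$$

(a) There are at most $8^{k-1}(2N+2)^k$ formulas of size $k$. Apply Hoeffding's inequality, allotting failure probability $\gamma2^{-k}$ to size $k$. With probability at least $1-\gamma$, for all $k$ and all formulas of size at most $k$,

$$|R(F)-\hat R(F)|\le\sqrt{\frac{k\ln(64N)+\ln(1/\gamma)}{2n}}. \tag{9}$$

Put $s'=(2+3/\lambda^2)^{C_1}$. Since $s\le1/\lambda$ and $\lambda\le\delta$, we have $s'\ge s$, and for $C_3$ large enough the right side of (9) is at most $\delta$ whenever $k\le s'$.

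Let $F^*$ attain $\operatorname{opt}(s)$. Theorem 2 gives an RNN whose clipped output is $F^*$ and for which $\lambda K\le\delta$. Comparing with it in (3),
$$\hat R(\hat f)+\lambda K(\hat\theta)\le\hat R(F^*)+2\delta .$$
In particular $K(\hat\theta)\le3/\lambda$, so the formulas associated with $\hat f$ have size at most $s'$. By (8) and (9),
$$R(\hat f)\le\hat R(\hat f)+2\delta\le\hat R(F^*)+4\delta\le\operatorname{opt}(s)+5\delta .$$

(b) The function that returns the majority label at each observed input, and $-1$ elsewhere, minimizes $\hat R$ over all real functions. It has a disjunctive normal form of size at most $nN$. By Theorem 2, it is the clipped output of an RNN with $K\le(2LnN)^{C_2}$. Comparing with this RNN in (3) gives $K(\hat\theta)\le(2LnN)^{C_2}+1$.

The formulas associated with $\hat f$ therefore have size at most $(2nN/\delta)^{C_3}$ for $C_3$ large enough. Each has risk at least $\operatorname{opt}((2nN/\delta)^{C_3})$, and (8) completes the proof. □

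### C.2 Proof of Corollary 2

If the formula size is polynomial, apply Theorem 3(a) with $\delta=1/25$ and $\gamma=1/2$.

Conversely, suppose that (3) learns the family. Theorem 3(b) with $\delta=1/20$ gives a polynomial $s(N)$ such that $\operatorname{opt}(s(N))\le1/4$ for every input distribution. By the minimax theorem, some random formula of size at most $s(N)$ is correct with probability at least $3/4$ at every point of the domain. Take a majority as in Appendix B.5. □

## D PROOFS IN SECTION 3.4

### D.1 Proof of Theorem 4

The first claim follows from Corollary 1 and Theorem 2, since $\|U\|_2\le\sqrt m\,\beta_U$ and $\|V\|_2\le\beta_V$.

*The task.* There are $w\ge2$ cups, and a ball starts in cup $1$. List all pairs of cups and repeat the list $2w$ times, obtaining $M$ pairs. Put $k=8M$ and $d=1$. An input consists of one constant block of $3k+1$ tokens for each pair, so $L=M(3k+1)$. The contents of the two cups are exchanged if the block equals $+1$. The label says whether the ball ends in cup $1$.

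*Hardness.* Multiplying $p$ permutations of $\{1,\dots,p\}$, given as tables, is complete for logarithmic space under $\mathsf{NC}^1$ reductions (Cook & McKenzie, 1987). Use the $w=2p$ cups $(i,0)$ and $(i,1)$. A permutation $\pi$ is carried out by the involution $(i,0)\leftrightarrow(\pi(i),1)$ followed by $(i,0)\leftrightarrow(i,1)$.

Each involution takes one pass through the list, and its tokens have logarithmic depth as functions of the tables. Two more passes move the ball to any starting cup and move any target cup to cup $1$. If $P^*$ were polynomial, Corollary 1 would therefore give logarithmic-depth formulas for the product, and hence for all of logarithmic space.

*The RNN.* We use the Zeno effect, as in Kwiat et al. (1995): repeatedly erasing one coordinate freezes a slow rotation. Work in $\mathbb R^{w+1}$ with basis $e_0,\dots,e_w$. Let $O_i$ be the rotation by $\pi/(2k)$ in the plane of $e_i$ and $e_0$, directed so that $O_i^ke_i=e_0$. Put
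$$a=(8L)^{-1/2},\qquad b=1+a^{-3},\qquad c=(1-x_t)/2,$$
and start from $u=ae_1$. In the block of the pair $(i,j)$, apply

$$u\mapsto\tanh(Ou+cbe_0)-ce_0 \tag{10}$$

with $O=O_i$ for $k$ steps, then $O=O_j^{-1}$ for $k$ steps, then $O=O_i$ for $k$ steps. In the last step of the block, apply $u\mapsto\tanh u$.

Store $u+ce_0$ as the hidden state after each step (10), and store $u$ after the last step. Since $c$ is constant within a block, each pre-activation is an orthogonal matrix times the previous hidden state, plus an affine function of the current token. The initial vector is supplied by a bias. Give each time step its own $w+1$ neurons. Then $W$ is a block shift with orthogonal blocks, so $\|W\|_2\le1$.

*Correctness.* Compare (10) with the linear map that applies $O$ and then, if $c=1$, erases coordinate $0$. Compare the last step with the identity. When $\|u\|_2\le a$, the two maps differ by at most
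$$a^3/3+1-\tanh(b-1)\le a^3 .$$
The true maps are nonexpansive, and the linear trajectory has norm at most $a$. So the final states differ by at most $La^3=a/8$.

In the linear system, coordinate $0$ is zero at the start of each block. A block with $c=0$ applies $O_i^kO_j^{-k}O_i^k$, which exchanges $e_i$ and $e_j$ and fixes the other cups. In a block with $c=1$, each step only multiplies one coordinate by $\cos(\pi/(2k))$. The final linear state is thus a multiple of the basis vector of the cup holding the ball, with coefficient at least
$$a\cos^{3kM}\!\big(\pi/(2k)\big)\ge a\big(1-3\pi^2M/(8k)\big)\ge a/2 .$$
Hence the true coordinate $u_1$ is at least $3a/8$ on positive inputs and at most $a/8$ on negative ones. Add a neuron of constant value $a/4$ and output $(8/a)(u_1-a/4)$. This solves the task with $T=L$, and $m$, $\|U\|_2$ and $\|V\|_2$ are polynomial in $L$. □

### D.2 Proof of Corollary 3

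Scaling the output, assume $P=1$, and put $\eta=\delta/5$. Then $|f|\le1$, and $f$ is 1-Lipschitz in the supremum norm. We make five approximations, each with error at most $\eta$.

1. Divide $[-1,1]$ into $k=\lceil2/\eta\rceil$ equal intervals. In the interior of the $j$-th, choose a point $t_j$ that is not an atom of any marginal of $\nu$. Replace each coordinate $x_i$ by $k^{-1}\sum_j\operatorname{sign}(x_i-t_j)$, which is within $\eta$ of $x_i$. This gives a network on $Nk$ bits with the same path norm.

2. Apply Theorem 1 to this network with accuracy $\eta$.

3. Average $\lceil\eta^{-2}\rceil$ independent copies of the random formula. The expected squared $L^2(\nu)$ distance from the mean is at most $\eta^2$, so some realization is within $\eta$.

4. Implement AND and OR by $\tanh(2(h+h'-1))$ and $\tanh(2(h+h'+1))$. If $|h|,|h'|\in[0.9,1]$, the output has the correct sign and magnitude at least $\tanh1.6>0.9$. A final neuron $\tanh(h/\eta)$ brings each formula within $\eta$ of its value.

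5. Replace each bit that is used by $\tanh(b(x_i-t_j))$. As $b\to\infty$, the resulting error in $L^2(\nu)$ tends to zero by dominated convergence.

The final network has $(2/\delta)^{O(1)}$ edges and depth $O(\log(2/\delta))$. □
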